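\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\MV}{\mathbf{M}(V)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\code}{\mathcal{C}}

\title{Random probabilities with the same marginals\\ on partitions of bounded size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior on the probability measures over a Polish space is determined by its marginals on all finite partitions. We ask how much of this uniqueness remains when only partitions with at most $k\geq2$ cells are used. The distance between two priors is taken to be the least expected total variation distance between coupled draws. On a domain of $N\geq 2k$ points, we show that the largest distance between priors with the same $k$-cell marginals is of order $\min\{1,\log(N/k)/k\}$. On every infinite Polish space the supremum equals $1$, the largest possible value, for every $k$. We also bound the distance in terms of the sizes of the atoms. On uncountable spaces, this yields the sharp worst-case order $(H/k)\log(k/H)$ for discrete priors of expected entropy at most $H$, where $1\leq H\leq k/2$. The lower bounds combine a code with a dimension count for Laplace functionals, and the upper bounds use Markov kernels that are short exponential sums.
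\end{abstract}

\section{Introduction}

Ferguson \cite{Ferguson} specified the Dirichlet process through the laws of the vectors $(X(A_1),\dots,X(A_n))$, for all finite partitions $(A_1,\dots,A_n)$ of the domain. Orbanz \cite[Theorem 1.1]{Orbanz} proved that this method works for arbitrary priors on a Polish domain: a projective family of such laws whose mean is a probability measure belongs to exactly one prior. The partitions in his theorem have arbitrarily many cells. For an important class of priors, this is far more than uniqueness requires. If the random measure is diffuse, partitions with two cells already determine its law \cite{Kallenberg73,Kallenberg17}.

This paper determines how far the uniqueness statement can be pushed in that direction. Exact uniqueness fails for every bound $k$ on the number of cells, for a simple algebraic reason recalled in Sec.~\ref{sec:related}. That argument only produces small perturbations, and it leaves open whether all priors with given $k$-cell marginals are close to each other when $k$ is large. The answer has three parts.
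\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \textbf{Infinite domains.} For every $k$, two priors can agree on all partitions with $k$ cells, although their draws are nearly mutually singular, with probability close to one, under every coupling.
\item \textbf{Finite domains.} On $N$ points, exact uniqueness requires $N$ cells. For uniqueness up to a fixed error, a number of cells of order $\log N$ is necessary and sufficient.
\item \textbf{Atom sizes.} The obstruction consists of atoms of many different sizes. The error is at most a constant times the error of rounding the sizes of the atoms to about $k$ values, spaced evenly within each dyadic range.
\end{enumerate}

Sec.~\ref{sec:results} states the results, Sec.~\ref{sec:examples} applies them, and Sec.~\ref{sec:related} describes earlier work. Sec.~\ref{sec:background} collects some elementary tools. The upper bounds are proved in Sec.~\ref{sec:upper}, and the priors that give the lower bounds are constructed in Sec.~\ref{sec:lower}. Appendix~\ref{sec:entropy} contains the computation for priors of bounded entropy.

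\subsection{Main results}\label{sec:results}

Let $V$ be a Polish space and $\MV$ the set of its Borel probability measures, with the topology of weak convergence. A \emph{prior} is a Borel probability measure on $\MV$. For a Borel partition $I=(A_1,\dots,A_n)$, write $\phi_Ix=(x(A_1),\dots,x(A_n))$. The image $\phi_IP$ is the marginal of the prior $P$ on $I$. We write
\[
P\sim_kQ\qquad\text{if}\qquad \phi_IP=\phi_IQ\ \text{ for every Borel partition $I$ with at most $k$ cells.}
\]
Throughout, $k\geq2$, so such priors have the same mean measure.

Let $\|x-y\|=\sup_A|x(A)-y(A)|$ be the total variation distance. It equals $1$ exactly when $x$ and $y$ are mutually singular. Define
\[
W(P,Q)=\inf\E\|X-Y\|,\qquad \omega_k(V)=\sup\{W(P,Q):P\sim_kQ\},
\]
where the infimum runs over all couplings of $X\sim P$ and $Y\sim Q$. If $V$ consists of $N$ points, we write $\omega_k(N)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

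\begin{theorem}\label{thm:main}
Let $k\geq2$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For all $N\geq2k$,
\[
\omega_k(N)\asymp\min\Bigl\{1,\frac{\log(N/k)}{k}\Bigr\}.
\]
\item For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $k$, such that $\omega_k(N)\geq1-\varepsilon$ whenever $N\geq C_\varepsilon^{\,k}$. In particular, $\omega_k(V)=1$ for every infinite Polish space $V$.
\end{enumerate}
\end{theorem}

The second theorem concerns individual priors. Let $S_j=(2^{-j-1},2^{-j}]$ for $j\geq0$. The \emph{profile} $\pi(P)$ records the expected mass carried by atoms of each scale,
\[
\pi_j(P)=\E_P\sum_{v\in V}X\{v\}\,\mathbf 1\bigl(X\{v\}\in S_j\bigr).
\]
The diffuse part of $X$ does not contribute to it. For a nonnegative sequence $\pi$ with $\sum_j\pi_j\leq1$, put
\begin{equation}\label{eq:rho}
\rho_k(\pi)=\inf\Bigl\{\sum_{j\geq0}\frac{\pi_j}{1+m_j}\;:\;m_j\in\{0,1,2,\dots\},\ \sum_{j\geq0}m_j\leq k\Bigr\}.
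\end{equation}
If $m_j$ evenly spaced values are placed in $S_j$, then rounding an atom of that scale to one of these values, or to zero, incurs a relative error of order at most $1/(1+m_j)$. Thus $\rho_k$ measures the cost of rounding with a budget of $k$ values.

\begin{theorem}\label{thm:profile}
There are absolute constants $c,C,C_1>0$ such that the following hold for every $k\geq2$ and every Polish space $V$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $P\sim_kQ$, then $W(P,Q)\leq C\rho_k(\pi(P))$.
\item Suppose $V$ is uncountable. Let $\pi$ be a nonnegative sequence with $\sum_j\pi_j\leq1$, and with $\pi_j=0$ whenever $2^j<C_1k^3$. Then there are priors $P\sim_kQ$ such that $\pi_j(P)\leq\pi_j$ for all $j$ and $W(P,Q)\geq c\rho_k(\pi)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) is a worst-case statement for a given profile. It does not assert that the bound in (i) is attained at each prior. Both theorems concern uniqueness only: the marginals are always assumed to come from a prior.
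\end{remark}

\subsection{Examples}\label{sec:examples}

If $X$ is almost surely diffuse, as for the absolutely continuous P\'olya trees in \cite{Orbanz}, its profile vanishes. Theorem~\ref{thm:profile}(i) with $k=2$ then reduces to the classical uniqueness theorem mentioned above.

For a nonzero profile, choosing $m_j=\lfloor k\sqrt{\pi_j}/\sum_i\sqrt{\pi_i}\rfloor$ gives $\rho_k(\pi)\leq(\sum_j\sqrt{\pi_j})^2/k$. Consider a Dirichlet process with concentration $\alpha$ and diffuse mean measure. A size-biased atom has law $\mathrm{Beta}(1,\alpha)$, see \cite{Pitman}. Hence $\pi_j\leq\min\{2\alpha2^{-j},\exp(-\alpha2^{-j-1})\}$ for $j\geq1$, and $\sum_j\sqrt{\pi_j}$ is bounded uniformly in $\alpha$.

\begin{corollary}[Dirichlet process]
Let $P$ be a Dirichlet process with diffuse mean measure and arbitrary concentration. Every prior $Q\sim_kP$ satisfies $W(P,Q)\leq C/k$.
\end{corollary}

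The next example treats all discrete priors of bounded entropy at once. For discrete $x$, let $\mathrm{Ent}(x)=\sum_vx\{v\}\log(1/x\{v\})$. Appendix~\ref{sec:entropy} derives the following from Theorem~\ref{thm:profile} and its proof.

\begin{corollary}[Bounded entropy]\label{cor:entropy}
Let $V$ be uncountable and $1\leq H\leq k/2$. Then
\[
\sup\bigl\{W(P,Q):P\sim_kQ,\ X\text{ is discrete $P$-a.s.},\ \E_P\mathrm{Ent}(X)\leq H\bigr\}\asymp\frac Hk\log\frac kH .
\]
\end{corollary}

Theorem~\ref{thm:main} also has consequences for the weak topology. Let $d\leq1$ be a metric for $V$. Define $\omega_k(V,d)$ like $\omega_k(V)$, with $\|x-y\|$ replaced by the Kantorovich distance induced by $d$. This distance is at most $\|x-y\|$. It is at least $\varepsilon\|x-y\|$ if $x$ and $y$ are carried by a set of points at mutual distance at least $\varepsilon$. Moreover, sending each point to a nearest point of a finite $\varepsilon$-net moves every measure by at most $\varepsilon$, and preserves the relation $\sim_k$. This gives:

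\begin{corollary}[Metric entropy]
If $V$ can be covered by $N\geq2$ balls of radius $\varepsilon$, then $\omega_k(V,d)\leq2\varepsilon+C(\log N)/k$. If $V$ contains $N$ points at mutual distance at least $\varepsilon$, and $2\leq k\leq c\log N$, then $\omega_k(V,d)\geq\varepsilon/2$.
\end{corollary}

For instance, on a ball of diameter one in a normed space of large dimension $D$, the number of cells required for a fixed small error is of order $D$. A single partition into cells of small diameter has exponentially many cells.

\subsection{Related work}\label{sec:related}

The determination of diffuse random measures by the laws of the variables $X(A)$ is classical; see Kallenberg \cite{Kallenberg73} and, for the history, \cite[Chapter 3 and its notes]{Kallenberg17}. Theorem~\ref{thm:profile}(i) is a quantitative extension to random probability measures with atoms. Our treatment of the diffuse part uses the idea of the classical proof, namely passing to a Cox process. For non-Poisson processes that have Poisson counts on any bounded number of intervals, see Brown and Xia \cite{BrownXia} and the references there. Our cells, in contrast, are arbitrary Borel sets. Lin \cite{Lin} proved a related non-uniqueness result, for exchangeable sequences with given laws of their partial sums.

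On $N$ points, $P\sim_kQ$ says that $P$ and $Q$ have the same projections along all vectors with at most $k$ distinct coordinates. Our question is therefore a restricted Cram\'er--Wold problem. A set of directions determines all compactly supported laws if and only if no nonzero homogeneous polynomial vanishes on it \cite{BMR,CFR}. If $N>k$, the Vandermonde polynomial vanishes on our directions, and $\omega_k(N)>0$ follows. We claim no novelty for this qualitative fact. Quantitative Cram\'er--Wold theorems in transport distance are given by Bobkov and G\"otze \cite{BG} and Niles-Weed and Shkrob \cite{NWS}, and for restricted sets of directions by Cholaquidis \cite{Cholaquidis}. Their sharp rates describe the effect of errors in the projections when the directions are determining. Here the projections agree exactly, the directions are not determining, and the issue is the dependence on the dimension. We know of no earlier determination of the order of $\omega_k(N)$, or of the value of $\omega_k(V)$ for infinite $V$.

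Two general devices are taken from approximation theory. Polynomial approximation turns equality of moments into a transport bound, as in Kong and Valiant \cite{KV}. Lower bounds are obtained by comparing the size of a separated set with a count of parameters, as is common for widths and ridge functions \cite{Maiorov}. In our problem, a direct count gives only the order $1/k$ (Lemma~\ref{lem:grid}). The main step is a family of random measures for which the count is much smaller.

\section{Background: Couplings and linear dependence}\label{sec:background}

Write $[n]=\{1,\dots,n\}$, and $|\cdot|_1$ for the $\ell_1$ norm. Cells of a partition may be empty. A Borel map between domains preserves $\sim_k$, since the preimage of a partition is a partition. A Borel injection also preserves $W$. In particular, $\omega_k(N)$ is nondecreasing in $N$, and $\omega_k(V)\geq\omega_k(N)$ if $V$ has at least $N$ points.

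Upper bounds on $W$ will come from \emph{gluing}. Suppose one probability kernel, applied to $X\sim P$ and to $Y\sim Q$, produces outputs with the same law. Draw $Z$ from that law, and then draw $X$ and $Y$ from their conditional laws given the output $Z$. This couples $P$ and $Q$ so that the two outputs coincide.

For the lower bounds, we need pairs of priors with equal marginals.

\begin{lemma}\label{lem:dependence}
Let $(\xi_s)_{s\in\code}$ be finitely many random finite measures on $V$. Suppose there is a nonzero vector $\alpha\in\mathbb R^{\code}$ such that $\sum_s\alpha_s\mathrm{Law}(\phi_I\xi_s)=0$ for all partitions $I$ with $k$ cells. Then there are disjoint sets $\code_+,\code_-\subset\code$, and a mixture of the laws of the $\xi_s$ over each of them, such that the two mixtures have the same $k$-cell marginals.
\end{lemma}

\begin{proof}
Taking total masses gives $\sum_s\alpha_s=0$. Hence the positive and negative parts of $\alpha$ have the same nonzero sum. Divide by this sum, and use the two parts as mixing weights.
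\end{proof}

We use two counting bounds. The number of monomials of degree at most $D$ in $m$ variables is
\begin{equation}\label{eq:monomials}
\binom{D+m}{m}\leq\bigl(e(1+D/m)\bigr)^m.
\end{equation}
For an integer $D\geq k^2$,
\begin{equation}\label{eq:tuples}
\#\Bigl\{u\in\mathbb Z^k:u_1\geq\dots\geq u_k\geq0,\ \sum_ju_j\leq D\Bigr\}\leq\bigl(2e^2D/k^2\bigr)^k.
\end{equation}
To see this, add $(k,k-1,\dots,1)$ to $u$. The result is a strictly decreasing tuple of positive integers with sum at most $2D$. There are at most $\binom{2D}{k}/k!\leq(2D)^k/(k!)^2$ such tuples.

\section{Coupling priors with equal marginals}\label{sec:upper}

We perturb the mass of each point independently, by a kernel whose output law depends only on the $k$-cell marginals. If the perturbation is small, gluing gives a good coupling.

\subsection{Kernels with few exponents}

A probability kernel $K$ from $[0,1]$ to $[0,\infty)$ has \emph{exponents} $T$, for a finite set $T\subset[0,\infty)$, if
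\[
K(w,\cdot)=\sum_{t\in T}e^{-tw}\kappa_t
\]
for finite signed measures $\kappa_t$ of bounded support. Apply $K$ independently to the masses $X(B_1),\dots,X(B_N)$ of the cells of any finite partition. The output has law
\begin{equation}\label{eq:output}
\sum_{t\in T^N}\E\exp\Bigl(-\sum_{i=1}^Nt_iX(B_i)\Bigr)\;\kappa_{t_1}\otimes\dots\otimes\kappa_{t_N}.
\end{equation}
In each term, the cells with equal $t_i$ can be merged. So \eqref{eq:output} depends only on the marginals of $X$ on partitions with at most $|T|$ cells, however large $N$ is.

\begin{lemma}\label{lem:jackson}
For each integer $m\geq1$ there are nonnegative random variables $\widehat x$, indexed by $x\geq0$ and bounded by $2\log(m+2)$, with the following properties. The law of $\widehat x$ is $\sum_{i=0}^me^{-ix/2}\kappa_i$ for fixed finite signed measures $\kappa_i$, and
\[
\E|\widehat x-x|\leq 60\,e^{x/2}/(m+2).
\]
\end{lemma}

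\begin{proof}
Put $d=m+2$ and $a_i=\sin((i+1)\pi/d)$. Let $\Theta$ be a random angle whose density is the Fej\'er--Korovkin kernel, proportional to $|\sum_{i=0}^ma_ie^{\sqrt{-1}\,i\theta}|^2$. This density is an even trigonometric polynomial of degree $m$. From $a_{i-1}+a_{i+1}=2\cos(\pi/d)a_i$ and $a_{-1}=a_{m+1}=0$, we get $\E\cos\Theta=\cos(\pi/d)$.

Write $u=e^{-x/2}=\cos\theta$, and let $U=\cos(\theta+\Theta)$. For a Borel set $B$, the probability $\Prob(U\in B)$ is an even trigonometric polynomial in $\theta$ of degree at most $m$. It is therefore a polynomial of degree at most $m$ in $u$, and by interpolation its coefficients are finite signed measures in $B$. Also
\[
\E(U-u)^2\leq4\E\sin^2(\Theta/2)=2(1-\cos(\pi/d))\leq\pi^2/d^2 .
\]
Set $U'=\max\{U,1/d\}$ and $\widehat x=-2\log U'$. Since $|U'-u|\leq|U-u|+1/d$, we have $\E(U'-u)^2\leq25/d^2$. Finally,
\[
|\log U'-\log u|\leq\frac{|U'-u|}{\min\{U',u\}}\leq\frac{|U'-u|}{u}+\frac{(U'-u)^2}{uU'} .
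\]
As $U'\geq1/d$, the right side has expectation at most $30/(du)$.
\end{proof}

This lemma is useful on a single scale. To combine scales, we first select a scale at random, with probabilities that are themselves exponential sums.

\begin{proposition}\label{prop:kernel}
Let $(m_j)_{j\geq0}$ be nonnegative integers with sum at most $k$. There is a kernel $K$ with at most $k/2$ exponents such that $K(0,\cdot)=\delta_0$ and
\begin{equation}\label{eq:err}
\err(w):=\int|z-w|\,K(w,dz)\leq\frac{Cw}{1+m_i}\qquad\text{for all }i\geq0,\ w\in S_i .
\end{equation}
Moreover, $\int z\,K(w,dz)=O(w^2)$ as $w\to0$, with a constant depending on $K$.
\end{proposition}

\begin{proof}
For $j\in\mathbb Z$, let $m'_j=\lfloor\frac1{84}\sum_im_i2^{-|i-j|/2}\rfloor$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$,
\begin{equation}\label{eq:smooth}
M:=\sum_jm'_j\leq\frac k{14},\qquad 1+m'_j\geq\frac{1+m_i}{168}\,2^{-|i-j|/2}\quad\text{for all }i,j.
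\end{equation}
Define
\[
\psi(x)=(1-e^{-2x})^2-(1-e^{-x})^2=2e^{-x}-3e^{-2x}+e^{-4x}=e^{-x}(1-e^{-x})^2(2+e^{-x}).
\]
Then $0\leq\psi(x)\leq3x^2e^{-x}$, and $\sum_{j\in\mathbb Z}\psi(2^jw)=1$ for $w>0$, because the sum telescopes.

Given $w>0$, select $j$ with probability $\psi(2^jw)$. If $m'_j=0$, output $0$. Otherwise apply Lemma~\ref{lem:jackson} with $m=m_j'$ and $x=2^jw$, and output $2^{-j}\widehat x$. Given $w=0$, output $0$.

Each $j$ with $m'_j\geq1$ contributes at most $3(m'_j+1)\leq6m'_j$ exponents, which include those of $\psi(2^jw)$. The remaining probability $1-\sum_{j:m'_j\geq1}\psi(2^jw)$ needs only the additional exponent $0$. The total is at most $1+6M\leq\max\{1,7M\}\leq k/2$. Only finitely many $j$ give a nonzero output, each with probability $O(w^2)$, which proves the last assertion.

With $x=2^jw$, the contribution of $j$ to $\err(w)$ is at most $180\,w\,xe^{-x/2}/(1+m'_j)$. This holds by Lemma~\ref{lem:jackson} if $m'_j\geq1$, and by $\psi(x)\leq3xe^{-x/2}$ if $m'_j=0$. For $w\in S_i$, we have $xe^{-x/2}\leq C2^{-|i-j|}$. Summing over $j$ and using \eqref{eq:smooth} gives \eqref{eq:err}.
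\end{proof}

\subsection{The upper bounds}

On a finite domain, we combine this kernel with the observation that the few large atoms can be given cells of their own.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
Let $\Lambda=1+\log_2(N/k)$ and
\[
m_j=\Bigl\lfloor\frac{k}{5\Lambda}\min\{1,\,2^j/k,\,N2^{-j}\}\Bigr\rfloor .
\]
The minima sum to at most $\Lambda+4$, so $\sum_jm_j\leq k$. The kernel $K$ of Proposition~\ref{prop:kernel} satisfies, for $w>0$,
\begin{equation}\label{eq:damped}
e^{-kw/4}\err(w)\leq\frac{C\Lambda}{k}\,e^{-kw/4}\,w\Bigl(1+2kw+\frac1{Nw}\Bigr)\leq\frac{C\Lambda}{k}\Bigl(w+\frac1N\Bigr).
\end{equation}

Given $X=(X_v)_{v\in[N]}$, mark each $v$ independently with probability $1-e^{-kX_v/4}$. Let $F$ be the set of marked points. If $|F|>k/2$, output $Z=0$. Otherwise output $Z_v=X_v$ for $v\in F$, and draw $Z_v$ from $K(X_v,\cdot)$ independently for $v\notin F$. For a fixed set $F_0$ of size at most $k/2$, and Borel sets $B_v$,
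\[
\Prob\Bigl(F=F_0,\ Z\in\prod_vB_v\Bigr)=\E\prod_{v\in F_0}(1-e^{-kX_v/4})\mathbf 1_{B_v}(X_v)\prod_{v\notin F_0}e^{-kX_v/4}K(X_v,B_v).
\]
Expand the second product as in \eqref{eq:output}. Each term depends on $X$ through at most $k/2$ singletons and at most $k/2$ further cells. These probabilities, and hence also $\Prob(|F|>k/2)$, are determined by the $k$-cell marginals. Thus $Z$ has the same law under any two priors $P\sim_kQ$.

We have $\E2^{|F|}\leq e^{k/4}$, so $\Prob(|F|>k/2)\leq e^{k/4}2^{-k/2}\leq e^{-k/11}$. By \eqref{eq:damped}, every prior satisfies
\[
\E|X-Z|_1\leq \E\sum_ve^{-kX_v/4}\err(X_v)+e^{-k/11}\leq C\Lambda/k .
\]
Gluing gives $W(P,Q)\leq C\Lambda/k$. Since $N\geq2k$, we have $\Lambda\leq C\log(N/k)$, and $W\leq1$ always holds.
\end{proof}

On a general domain, the kernel $K$ erases the diffuse part of the measure. We recover that part by adding a Poisson sample of high intensity.

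\begin{proof}[Proof of Theorem~\ref{thm:profile}(i)]
Every Polish space has a Borel injection into $\{0,1\}^{\mathbb N}$, so we may assume $V=\{0,1\}^{\mathbb N}$. Let $I_n$ be the partition into cylinders of length $n$. The functions $D_n(x,y)=\sum_{A\in I_n}|x(A)-y(A)|$ are continuous and increase to $2\|x-y\|$.

Fix $(m_j)$ as in \eqref{eq:rho}, and let $K$ be given by Proposition~\ref{prop:kernel}, with exponents $T$. For $\lambda>0$, let $K_\lambda(w,\cdot)$ be the law of $Z'+\zeta/\lambda$, where $Z'\sim K(w,\cdot)$ and $\zeta$ is an independent Bernoulli variable with mean $1-e^{-\lambda w}$. This kernel has exponents $T\cup(T+\lambda)$, of which there are at most $k$. Put
\[
a_\lambda(w)=\frac{1-e^{-\lambda w}}{\lambda},\qquad \err_\lambda(w)=\int|z+a_\lambda(w)-w|\,K(w,dz).
\]
The function $\err_\lambda$ is continuous, is at most $\err(w)+w\leq Cw$, and is $O(w^2)$ as $w\to0$ for fixed $\lambda$. It tends pointwise to $\err$ as $\lambda\to\infty$.

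Let $n\geq n_0$. Apply $K_\lambda$ independently to the masses $X(B)$, $B\in I_n$, obtaining outputs $Z_B$. For $A\in I_{n_0}$, the sum $\sum_{B\subset A}(\zeta_B/\lambda-a_\lambda(X(B)))$ has conditional mean zero and conditional variance at most $X(A)/\lambda$. Therefore
\[
\E\sum_{A\in I_{n_0}}\Bigl|\sum_{B\subset A}Z_B-X(A)\Bigr|\leq\E\sum_{B\in I_n}\err_\lambda(X(B))+\sqrt{2^{n_0}/\lambda}=:\Delta_{n,\lambda}.
\]
The number $\Delta_{n,\lambda}$ depends only on two-cell marginals, so it is the same under $P$ and $Q$. By \eqref{eq:output}, so is the law of $Z$. Gluing gives a coupling with $\E D_{n_0}(X,Y)\leq2\Delta_{n,\lambda}$.

Let $B_n(v)$ be the cell of $I_n$ containing $v$. For each $x\in\MV$ we have $x(B_n(v))\downarrow x\{v\}$, and dominated convergence yields
\[
\sum_{B\in I_n}\err_\lambda(x(B))=\int\frac{\err_\lambda(x(B_n(v)))}{x(B_n(v))}\,x(dv)\;\longrightarrow\;\sum_v\err_\lambda(x\{v\}).
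\]
Using dominated convergence again,
\[
\lim_{\lambda\to\infty}\lim_{n\to\infty}\Delta_{n,\lambda}=\E_P\sum_v\err(X\{v\})=:\Delta\leq C\sum_j\frac{\pi_j(P)}{1+m_j}.
\]
For each $n_0$, there is thus a coupling with $\E D_{n_0}(X,Y)\leq2\Delta+1/n_0$. Since $\MV$ is compact, these couplings have a weak limit point as $n_0\to\infty$. It is a coupling of $P$ and $Q$, and by continuity and monotonicity of the $D_n$ it satisfies $\E D_n(X,Y)\leq2\Delta$ for every $n$. Hence $W(P,Q)\leq\Delta$. Take the infimum over $(m_j)$.
\end{proof}

\section{Distant priors with equal marginals}\label{sec:lower}

We look for a family of well separated random measures that has more members than there are linearly independent $k$-cell constraints. Lemma~\ref{lem:dependence} then produces two distant priors. For deterministic measures, a direct count gives the following bound, which we need only when $N/k$ is bounded.

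\begin{lemma}\label{lem:grid}
For all $k\geq2$, we have $\omega_k(2k)\geq c/k$.
\end{lemma}

\begin{proof}
Let $M=ak$, where $a$ is a large integer. At least $M^{2k}/(2kM)$ vectors in $[M]^{2k}$ have the same coordinate sum $\sigma\leq2kM$. At most $2^{2k}\binom{3k}{k}\leq32^k$ vectors in $\mathbb Z^{2k}$ have $\ell_1$ norm at most $k$. Greedy selection therefore gives a set $\code$ of at least $M^{2k}/(2kM32^k)$ vectors of sum $\sigma$, at mutual $\ell_1$ distance greater than $k$.

Consider the equations $\sum_s\alpha_s\mathbf 1(\phi_Is=u)=0$, for all partitions $I$ of $[2k]$ into $k$ labeled cells and all possible values $u$. By relabeling the cells, we may restrict to nonincreasing $u$. By \eqref{eq:tuples}, at most $k^{2k}(4e^2a)^k$ equations remain. This is less than $|\code|$ if $a^{k-1}>2k^2(128e^2)^k$, which holds for all $k\geq2$ when $a$ is a sufficiently large absolute constant. Hence Lemma~\ref{lem:dependence} applies to the probability vectors $s/\sigma$. Their mutual total variation distances are at least $k/(2\sigma)\geq1/(4ak)$.
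\end{proof}

\subsection{A family of Cox random measures}

We now use $L$ types of atoms, distinguished by their sizes, and scatter them over regions of $V$. A code word specifies which types go to which regions. A partition with $k$ cells interacts with the array of types and regions only through a matrix of rank at most $k$. Such matrices have few parameters when both dimensions are large multiples of $k$. Gamma distributed intensities make the Laplace functionals rational in these parameters, which allows an exact dimension count.

Fix $\varepsilon\in(0,1/8]$, and set $b=\lceil4^{1/\varepsilon}\rceil$ and $n=\lceil2\varepsilon^{-3}\rceil$. Choose a positive integer $q$, depending only on $\varepsilon$, such that
\begin{equation}\label{eq:q}
\bigl(e(1+nq)\bigr)^b\cdot8e^2nbq^2<2^q .
\end{equation}
Let $L=qk$, and let $r\geq1$ be an integer.

\medskip\noindent\textbf{The code.} At most $2^{Lr}b^{(1-\varepsilon)Lr}$ arrays in $[b]^{L\times r}$ agree with a given array in $\varepsilon Lr$ or more positions. Greedy selection (the Gilbert--Varshamov argument) gives a set $\code\subset[b]^{L\times r}$ with
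\[
|\code|\geq(b^\varepsilon/2)^{Lr}\geq2^{Lr},
\]
any two elements of which differ in at least $(1-\varepsilon)Lr$ positions.

\medskip\noindent\textbf{Regions and types.} Let $V_{ia}$, for $i\in[r]$ and $a\in[b]$, be disjoint Borel subsets of $V$. Let $G_{ia}$ be a probability measure carried by $V_{ia}$, and $G_*$ a probability measure carried by the complement of their union. Let $\nu_1,\dots,\nu_L$ be finite measures on $(0,1/n]$, with total masses $|\nu_\ell|$.

\medskip\noindent\textbf{The random measures.} Fix $s\in\code$. Independently for each pair $(\ell,i)\in[L]\times[r]$, draw $\Gamma_{\ell i}$ from the gamma distribution with shape $n$ and mean $1$. Then draw a Poisson process $\Pi_{\ell i}$ on $(0,1/n]\times V$ with intensity $\Gamma_{\ell i}\,\nu_\ell\otimes G_{i,s_{\ell i}}$. Set
\[
\xi_s=\sum_{\ell,i}\ \sum_{(w,v)\in\Pi_{\ell i}}w\,\delta_v,\qquad
X_s=\begin{cases}\xi_s+(1-\xi_s(V))G_*&\text{if }\xi_s(V)\leq1,\\ G_*&\text{otherwise.}\end{cases}
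\]

\begin{proposition}\label{prop:equal}
Assume one of the following:
\begin{itemize}
\item[\rm(A)] $r=L$.
\item[\rm(B)] For some $w_0>0$, all $\nu_\ell$ are carried by $\{w_0,2w_0,\dots,L2^rw_0\}$.
\end{itemize}
Then there are disjoint sets $\code_+,\code_-\subset\code$, and mixtures $P$ and $Q$ of the laws of the $X_s$ over $\code_+$ and $\code_-$ respectively, such that $P\sim_kQ$.
\end{proposition}

\begin{proof}
Let $I=(A_1,\dots,A_k)$ be a Borel partition and $t_1,\dots,t_k\geq0$. Put
\[
p_{iaj}=G_{ia}(A_j),\qquad y_{\ell j}=\int(1-e^{-t_jw})\,\nu_\ell(dw),\qquad F_{\ell ia}=\Bigl(1+\frac1n\sum_{j=1}^kp_{iaj}y_{\ell j}\Bigr)^n .
\]
The Laplace transforms of the Poisson process and of the gamma distribution give
\begin{equation}\label{eq:laplace}
\E\exp\Bigl(-\sum_jt_j\xi_s(A_j)\Bigr)=\prod_{\ell,i}F_{\ell,i,s_{\ell i}}^{-1}=\frac{R_s}{\prod_{\ell,i,a}F_{\ell ia}},\qquad R_s:=\prod_{\ell,i}\prod_{a\neq s_{\ell i}}F_{\ell ia}.
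\end{equation}
The denominator does not depend on $s$. Regard $R_s$ as a polynomial in the $brk$ variables $p_{iaj}$ and the $Lk$ variables $y_{\ell j}$. Its degree in each of the two groups is at most $D=nbLr$. By \eqref{eq:monomials}, at most $(e(1+nq))^{brk}$ monomials in $p$ can occur.

In case (A), there are $rk$ variables $y_{\ell j}$. So at most $(e(1+nbq))^{rk}\leq(8e^2nbq^2)^{rk}$ monomials in $y$ can occur.

In case (B), $y_{\ell j}$ is a polynomial of degree at most $L2^r$ in $z_j=e^{-t_jw_0}$, with coefficients independent of $j$. After this substitution, $R_s$ is a polynomial in $p$ and $z$, of degree at most $DL2^r=nbq^2k^2r2^r$ in $z$. It is invariant under permuting the index $j$ simultaneously in $p$ and $z$. An invariant polynomial is determined by its coefficients at the monomials whose $z$-exponents are nonincreasing. By \eqref{eq:tuples}, the number of such exponent vectors is at most
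\[
(2e^2nbq^2r2^r)^k\leq(8e^2nbq^2)^{rk}.
\]

In either case, \eqref{eq:q} shows that the polynomials $R_s$ span a space of dimension less than $2^{qrk}=2^{Lr}\leq|\code|$. Hence $\sum_s\alpha_sR_s$ is the zero polynomial for some $\alpha\neq0$. This one vector $\alpha$ works for all $I$ and $t$. By \eqref{eq:laplace} and uniqueness of Laplace transforms, $\sum_s\alpha_s\mathrm{Law}(\phi_I\xi_s)=0$ for every $I$ with $k$ cells. Now $\phi_IX_s$ is a function of $\phi_I\xi_s$, and this function does not depend on $s$. The same relation therefore holds for the $X_s$, and Lemma~\ref{lem:dependence} applies.
\end{proof}

\subsection{Separation}

To show that $P$ and $Q$ are far apart, we recover the code word approximately from the sizes and locations of the atoms. The recovery must be Lipschitz in total variation.

\begin{proposition}\label{prop:separate}
Let $P,Q$ be as in Proposition~\ref{prop:equal}. Let $h_1,\dots,h_L:[0,\infty)\to[0,\infty)$ be $1$-Lipschitz functions vanishing at $0$. Suppose that the sets $\{h_\ell>0\}$ are disjoint, and that $\nu_\ell$ is carried by $\{h_\ell>0\}$. Put $\eta=\sup_{\ell,u>0}h_\ell(u)/u$ and $g=\sup_{i,a,v}G_{ia}\{v\}$. Assume that, for some $\tau>0$,
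\begin{itemize}
\item[\rm(S1)] $r\sum_\ell\int w\,\nu_\ell(dw)\leq1-\varepsilon$;
\item[\rm(S2)] $\int h_\ell\,d\nu_\ell=\tau$ and $\sup h_\ell\leq\tau/n$ for all $\ell$;
\item[\rm(S3)] $4g\eta\sum_\ell|\nu_\ell|\leq\varepsilon\tau Lr$.
\end{itemize}
Then there is a Borel function $f$ on $\MV$ with $|f(x)-f(y)|\leq\|x-y\|$, such that
\[
W(P,Q)\geq\int f\,dQ-\int f\,dP\geq(1-4\varepsilon)\tau Lr .
\]
\end{proposition}

\begin{proof}
For a finite measure $x$, define an array $\Psi(x)$ by
\[
\Psi_{\ell ia}(x)=\sum_{v\in V_{ia}}h_\ell(x\{v\}).
\]
If $h_\ell(u)>0$ and $h_{\ell'}(u')>0$ with $\ell\neq\ell'$, both functions vanish at some point between $u$ and $u'$. Hence $\sum_\ell|h_\ell(u)-h_\ell(u')|\leq|u-u'|$ for all $u,u'$, and
\begin{equation}\label{eq:lipschitz}
|\Psi(x)-\Psi(y)|_1\leq2\|x-y\|\qquad\text{for }x,y\in\MV.
\end{equation}
Let $\chi_s$ be the array with entries $\mathbf 1(s_{\ell i}=a)$. We claim that
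\begin{equation}\label{eq:decode}
\E|\Psi(X_s)-\tau\chi_s|_1\leq3\varepsilon\tau Lr .
\end{equation}
There are three sources of error. For two of them we use the identity
\begin{equation}\label{eq:variance}
\operatorname{Var}\sum_{(w,v)\in\Pi_{\ell i}}h(w)=\frac1n\Bigl(\int h\,d\nu_\ell\Bigr)^2+\int h^2\,d\nu_\ell .
\end{equation}

\emph{Fluctuations.} Let $U_{\ell ia}=\mathbf 1(s_{\ell i}=a)\sum_{(w,v)\in\Pi_{\ell i}}h_\ell(w)$. By (S2) and \eqref{eq:variance}, each of the $Lr$ entries with $a=s_{\ell i}$ has mean $\tau$ and variance at most $2\tau^2/n\leq\varepsilon^2\tau^2$. So $\E|U-\tau\chi_s|_1\leq\varepsilon\tau Lr$.

\emph{Collisions.} Say that a Poisson point $(w,v)$ collides if another point of one of the processes has the same location $v$. A point that does not collide contributes equally to $\Psi(\xi_s)$ and to $U$. Hence $|\Psi(\xi_s)-U|_1$ is at most $2\eta$ times the total weight of the colliding points. By Mecke's formula, applied conditionally on the gamma variables, this weight has expectation at most
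\[
\sum_{\ell,i}\int w\,\nu_\ell(dw)\sum_{\ell'}g\,|\nu_{\ell'}|\,\E[\Gamma_{\ell i}\Gamma_{\ell'i}]\leq2g\sum_{\ell'}|\nu_{\ell'}| .
\]
Here we used (S1) and $\E[\Gamma_{\ell i}\Gamma_{\ell'i}]\leq2$. By (S3), $\E|\Psi(\xi_s)-U|_1\leq\varepsilon\tau Lr$.

\emph{Excess mass.} The total mass $\xi_s(V)$ has mean at most $1-\varepsilon$. All weights are at most $1/n$, so its variance is at most $2/n$ by \eqref{eq:variance}. Chebyshev's inequality gives $\Prob(\xi_s(V)>1)\leq2/(n\varepsilon^2)\leq\varepsilon$. On that event, $\Psi(X_s)=0$ and the error is $\tau Lr$. Outside it, $\Psi(X_s)=\Psi(\xi_s)$. This proves \eqref{eq:decode}.

Now let $f(x)=\frac12\min_{s\in\code_+}|\Psi(x)-\tau\chi_s|_1$, which has the Lipschitz property by \eqref{eq:lipschitz}. Distinct code words satisfy $|\chi_s-\chi_{s'}|_1\geq2(1-\varepsilon)Lr$. By \eqref{eq:decode},
\[
\int f\,dP\leq\tfrac32\varepsilon\tau Lr,\qquad\int f\,dQ\geq(1-\varepsilon)\tau Lr-\tfrac32\varepsilon\tau Lr .
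\]
The difference of the two integrals is at most $\E\|X-Y\|$ under any coupling.
\end{proof}

\subsection{The lower bounds}

It remains to choose the atom sizes. The \emph{tent} with center $w$ and radius $\delta$ is the function $u\mapsto\max\{0,\delta-|u-w|\}$. If $\delta\leq w$, its largest ratio to $u$ is $\delta/w$. On a finite domain, we take $G_{ia}$ uniform on $V_{ia}$, and $G_*$ the point mass at one additional point.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $r=L$, so that (A) holds, and let
\[
w_\ell=\frac{(\varepsilon/2)^\ell}{nL^2},\qquad\nu_\ell=\frac{1-\varepsilon}{L^2w_\ell}\,\delta_{w_\ell}.
\]
Let $h_\ell$ be the tent with center $w_\ell$ and radius $(1-\varepsilon)w_\ell$. The sets $\{h_\ell>0\}$ are disjoint, since $(2-\varepsilon)w_{\ell+1}<\varepsilon w_\ell$. Conditions (S1) and (S2) hold with $\tau=(1-\varepsilon)^2/L^2$. We have $\eta\leq1$ and $\sum_\ell|\nu_\ell|\leq nL(2/\varepsilon)^L$, so (S3) holds if each region has $\lceil8nL\varepsilon^{-1}(2/\varepsilon)^L\rceil$ points. There are $bL$ regions and $L=qk$, so the construction uses at most $C_\varepsilon^{\,k}$ points. Proposition~\ref{prop:separate} gives
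\[
W(P,Q)\geq(1-4\varepsilon)(1-\varepsilon)^2\geq1-6\varepsilon .
\]
Since $\varepsilon\in(0,1/8]$ was arbitrary, the result follows.
\end{proof}

In the two remaining proofs, $\varepsilon=1/8$. Thus $b,n,q$ are absolute constants.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
Let $1\leq r\leq k$ and $m=\lceil L/r\rceil$, so that $m\leq\min\{L,2L/r\}$. The $rm\geq L$ integers
\[
2^j(m+u),\qquad0\leq j<r,\quad0\leq u<m,
\]
are distinct and lie in $[m,2^rm)$. Consecutive ones $a<a'$ satisfy $a'-a\geq a'/(2m)$. Choose $L$ of them, and multiply them by $w_0=1/(2nLr\,2^rm)$ to obtain sizes $w_1,\dots,w_L$. Let $\nu_\ell=(2Lrw_\ell)^{-1}\delta_{w_\ell}$. Then (B) and (S1) hold.

Let $h_\ell$ be the tent with center $w_\ell$ and radius $w_\ell/(4m)$. The sets $\{h_\ell>0\}$ are disjoint, and $\eta=1/(4m)$. Since $w_\ell\leq1/(2nLr)$, condition (S2) holds with $\tau=\eta/(2Lr)$. Since $|\nu_\ell|\leq n2^r$, condition (S3) holds if each region has $64nL2^r$ points. The construction then uses at most $C_0k4^r$ points, for an absolute constant $C_0$. Proposition~\ref{prop:separate} yields
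\[
\omega_k(N)\geq\frac{\eta}{4}=\frac1{16m}\geq\frac{r}{32qk}\qquad\text{whenever }N\geq C_0k4^r.
\]
If $N\geq4C_0k$, take $r=\min\{k,\lfloor\log_4(N/(C_0k))\rfloor\}$, which is at least $c\min\{k,\log(N/k)\}$. If $2k\leq N<4C_0k$, use Lemma~\ref{lem:grid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}(ii)]
Put $C_1=48nq^3$ and $r=L$. As $V$ is uncountable, we can take all $G_{ia}$ and $G_*$ diffuse. Then (A) and (S3) hold. We may assume $\sigma:=\sum_j\pi_j>0$. Define
\[
\pi'=\frac{\pi}{2\sigma},\qquad\theta=\frac{\rho_L(\pi')}{3L},\qquad m_j=\Bigl\lfloor\sqrt{\pi'_j/\theta}\Bigr\rfloor .
\]
Since $\rho_L(\pi')\geq1/(2(L+1))$, we have $\theta\geq1/(12L^2)$.

We form pairs $(\mu,h)$ of a measure and a function with $\int h(w)w^{-1}\mu(dw)\geq\theta/4$. If $m_j\geq1$, divide $S_j$ into $m_j$ equal intervals. For each of them, let $\mu$ place mass $\pi'_j/m_j$ at its midpoint, and let $h$ be the tent spanning it. The tent has height $2^{-j-2}/m_j$, so the integral is at least $\pi'_j/(4m_j^2)\geq\theta/4$.

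The indices with $m_j=0$ satisfy $\pi'_j<\theta$. Collect those with $\pi'_j>0$ greedily into finite groups, each of total $\pi'$-mass in $[\theta,2\theta)$, until mass at most $\theta$ remains. Let $M$ be the number of groups. For each group, let $\mu$ place mass $\pi'_j$ at the midpoint of $S_j$ for every $j$ in the group, and let $h$ be the sum of the tents spanning these $S_j$. The integral is again at least $\theta/4$.

There are at least $L$ pairs. Otherwise $M+\sum_jm_j\leq L-1$, so that $(m_j)$ is admissible for $\rho_L$. Using $\pi'_j<\theta(1+m_j)^2$, we would obtain
\[
3L\theta=\rho_L(\pi')\leq\sum_{j:m_j\geq1}\theta(1+m_j)+2\theta M+\theta<2L\theta,
\]
a contradiction.

Keep $L$ pairs $(\mu_\ell,h_\ell)$, and scale each $\mu_\ell$ down so that its integral equals $\theta/4$. Set $\nu_\ell(dw)=(Lw)^{-1}\mu_\ell(dw)$. Condition (S1) holds because $\sum_j\pi'_j=1/2$. We have $\tau=\theta/(4L)\geq1/(48L^3)$. All atom sizes and tent heights are at most $1/(C_1k^3)\leq\tau/n$, so (S2) holds as well. We obtain priors $P'\sim_kQ'$ and a function $f$ as in Proposition~\ref{prop:separate}, with
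\[
\int f\,dQ'-\int f\,dP'\geq\frac{\tau L^2}2=\frac{\rho_L(\pi')}{24}.
\]
Almost surely there are no collisions, so $\pi_j(P')\leq\sum_\ell\mu_\ell(S_j)\leq\pi'_j$.

Finally, let $P=\sigma P'+(1-\sigma)\delta_{G_*}$ and $Q=\sigma Q'+(1-\sigma)\delta_{G_*}$. Then $P\sim_kQ$ and $\pi_j(P)\leq\pi_j$. Testing with $f$ gives $W(P,Q)\geq\rho_L(\pi)/48$. Replacing an admissible sequence $(m_j)$ for $\rho_L$ by $(\lfloor m_j/q\rfloor)$ shows $\rho_k(\pi)\leq q\rho_L(\pi)$, which completes the proof.
\end{proof}

\begin{remark}\label{rem:dirac}
The diffuseness of $G_*$ was used only to bound the profile. If $G_*$ is a point mass instead, the lower bound on $W$ is unchanged and all draws are discrete. The bound $\pi_j$ then applies to the expected mass of the atoms of scale $S_j$ away from that one point.
\end{remark}

\appendix
\section{Priors of bounded entropy}\label{sec:entropy}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
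\emph{Upper bound.} For $w\in S_j$, we have $\log(1/w)\geq j\log2$. The entropy bound therefore gives $\sum_j(j+H)\pi_j(P)\leq3H$. Put $B=k/(1+\log(k/H))$ and $m_j=\lfloor B/(j+H)\rfloor$. Then
\[
\sum_jm_j\leq B\sum_{j:\,j+H\leq k}\frac1{j+H}\leq B\bigl(1+\log(k/H)\bigr)=k .
\]
Hence $\rho_k(\pi(P))\leq3H/B\leq C(H/k)\log(k/H)$, and Theorem~\ref{thm:profile}(i) applies.

\emph{Lower bound.} Let $J=\lceil H+\log_2(C_1k^3)\rceil$ and $\Sigma=\sum_{j=J}^{J+k-1}1/j$. Define $\pi_j=H/(4\Sigma j^2)$ for $J\leq j<J+k$, and $\pi_j=0$ otherwise. Then $\sum_jj\pi_j=H/4$, and so $\sum_j\pi_j\leq1/4$. Use the priors of Remark~\ref{rem:dirac}. The additional atom contributes at most $1/e$ to the entropy, and thus
\[
\E_P\mathrm{Ent}(X)\leq\log2\sum_j(j+1)\pi_j+\frac1e\leq\frac{H\log2}{2}+\frac1e\leq H .
\]
For any admissible $(m_j)$, the numbers $1+m_j$ with $J\leq j<J+k$ sum to at most $2k$. The Cauchy--Schwarz inequality gives
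\[
\rho_k(\pi)\geq\frac1{2k}\Bigl(\sum_j\sqrt{\pi_j}\Bigr)^2=\frac{H\Sigma}{8k}.
\]
Since $J\leq C\sqrt{Hk}$ and $k/H\geq2$, we have $\Sigma\geq\log(1+k/J)\geq c\log(k/H)$.
\end{proof}

\end{document}
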